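# Universality of the Set of Maximizers in Discriminative Learning of Local Alignment Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Substitution matrices and gap penalties can be learned from labeled pairs of unaligned sequences by maximizing a logistic likelihood of the alignment score. Ciach et al., who introduced this model, showed that the set of maximizers has measure zero and asked for its exact geometry. We study this question for local alignment over any alphabet of at least three letters. For each of their six scoring schemes, with $n$ parameters, the non-empty compact sets of maximizers are, up to homeomorphism, exactly the non-empty compact polyhedra in $\mathbb{R}^{n-1}$. In particular, with an asymmetric matrix and affine gaps, every finite simplicial complex of dimension at most 8 arises from 421 labeled pairs of DNA sequences. For rational sets of parameters that satisfy natural inequalities, and for datasets on which the model beats the intercept alone, we also characterize the sets themselves up to a scale factor. Finally, we show that the likelihood can have any number of strict local maxima arbitrarily close to chance level, even when the model reproduces all label frequencies. The datasets we construct contain repeated pairs with both labels.

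**2012 ACM Subject Classification** Applied computing → Molecular sequence analysis

**Keywords and phrases** Sequence alignment, Substitution matrix, Maximum likelihood, Universality

## 1 Introduction

A substitution matrix is both an input to an alignment algorithm and a description of the data from which it was estimated. Reading it as a description presupposes that the data determine it, at least up to a simple ambiguity. In ordinary logistic regression this is the case: the log-likelihood is concave, its maximizers form an affine subspace, and every local maximum is global.

Ciach, Zacharopoulou, Startek, Miasojedow and Alexiou [5] recently proposed DiscrimAlign, a logistic model in which the alignments vary together with the parameters. Given a list $\mathcal{D}$ of triples $(A_i,B_i,y_i)$, each consisting of two sequences and a binary label, it maximizes

$$l(\alpha,\theta)=\sum_{i=1}^{|\mathcal{D}|}\big(y_iz_i-\ln(1+\exp z_i)\big),\qquad z_i=\alpha+S_\theta(A_i,B_i), \tag{1}$$

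where $S_\theta$ is the optimal alignment score under parameters $\theta$, and $\alpha$ is an intercept. They show that the maximizers form a set of measure zero [5, Proposition 6] and that a subgradient method has Clarke-stationary limit points [5, Theorem 14]. They leave the characterization of the set of maximizers as an open problem. Since the model has few parameters and behaves well in simulations, one might hope that this set is connected, or has boundedly many components, or that local maxima are nearly optimal when the model is correct.

**Our contribution.** We show that all three hopes fail for local alignment, and we determine what holds instead. Call a dataset *informative* if some parameters fit it better than the intercept alone. Our results hold for every alphabet of at least three letters and for all six scoring schemes compared in [5].

1. The optimal parameters of an informative dataset form a finite union of polyhedra that meets each ray from the origin at most once. For finite unions of rational polytopes in a natural cone of parameters, this is the only restriction, up to a scale factor (Theorem 6, which also treats unbounded sets).
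2. We classify the sets of maximizers of all informative datasets up to homeomorphism, with no rationality or sign assumptions (Theorem 7). The number of labeled pairs needed depends only on the alphabet.
3. On a polytope of directions in the same cone, the best likelihood along each direction can be made a decreasing function of a prescribed piecewise linear function (Theorem 8). This gives any number of strict local maxima near chance level on datasets that the model fits exactly (Corollary 9).

The alphabet and the number of parameters stay fixed throughout, so all of the complexity must be encoded in the sequences. The main obstacle is that $\theta$ is unconstrained. A construction that works for sensible parameters must also exclude maximizers that reward gaps or penalize matches, and it must do so without favoring any point of the target set over another.

## 2 Related work

The dependence of optimal alignments on $\theta$ is the subject of parametric alignment [7, 13]. Pachter and Sturmfels [13] bounded the number of optimality regions of a pair of sequences, and Vinzant [15] gave a matching construction for two parameters and binary sequences. The constructions closest to ours are those of Elizalde and Woods [6]. They realize prescribed hyperplanes as boundaries of optimality regions, for a specially designed hidden Markov model and for two-parameter alignment. These works count regions. We need to prescribe an entire piecewise linear function of all substitution and gap weights.

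In inverse alignment [9] the example alignments are given, so the admissible parameters form a convex set. Convexity also underlies the theory of existence and uniqueness of estimates in logistic regression [1] and related categorical models [14]. For the likelihood (1), we know of no published result on the shape of the set of maximizers beyond those of [5].

Theorems stating that a solution set can have any shape go back to Mnëv [12]. In machine learning, Bertschinger et al. [3] proved an algebraic universality theorem for the optimal weights of two-layer networks. In both settings the number of unknowns grows with the object being represented.

We borrow three ideas. Encoding a choice among alternatives in an alignment is standard in lower bounds for edit distance [2, 4]. Our markers are an elementary form of the indexing used in codes for insertions and deletions [8]. The decomposition of piecewise linear functions into differences of convex ones is classical [10, 11].

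## 3 Methods

### 3.1 Alignments and scoring schemes

Fix an alphabet $\Sigma$ of size $\sigma\ge 3$. An alignment of two sequences consists of match columns $(a,a)$, mismatch columns $(a,b)$, and gap columns of two types, $(a,-)$ and $(-,b)$. A *gap* is a maximal run of gap columns of one type. Gaps of different types may be adjacent.

Under parameters $\theta=(M,o,e)\in\mathbb{R}^{\sigma^2+2}$, a column $(a,b)$ scores $M_{ab}$ and a gap of length $k$ scores $\gamma(k)=o+(k-1)e$. The local score $S_\theta(A,B)$ is the best score of an alignment of a substring of $A$ with a substring of $B$, where the substrings may be empty. As a function of $\theta$, it is a maximum of finitely many linear forms. For every $\theta$ it is non-negative, and it does not decrease when $A$ or $B$ is extended.

A *scoring scheme* is one of six subspaces $\Theta\subseteq\mathbb{R}^{\sigma^2+2}$. The matrix is either unrestricted (asymmetric), symmetric, or simple (one match weight and one mismatch weight). The gap penalty is either affine or linear ($o=e$). We write $n=\dim\Theta$.

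The *standard cone* $C$ is the set of $\theta\in\Theta$ with

$$M_{aa}>0,\qquad 2o<M_{ab}<0\quad(a\ne b),\qquad o<e<0,$$

where for linear penalties the last condition is replaced by $o=e<0$. It is open in $\Theta$ and convex. The parameters of the RNA simulations in [5], and those reported there for microRNA data, lie in the standard cone.

The likelihood (1) is always maximized over all of $\mathbb{R}\times\Theta$, and a dataset may list a pair more than once. Let $X(\mathcal{D})$ be the set of $\theta$ such that $(\alpha,\theta)$ is a global maximizer for some $\alpha$. The dataset is *informative* if $\sup_{\alpha,\theta}l(\alpha,\theta)>\sup_\alpha l(\alpha,0)$.

### 3.2 A necessary condition on the set of maximizers

The *ray* of a vector $u\neq0$ is $\{\lambda u:\lambda>0\}$.

▶ **Definition 1.** *A finite union $X$ of closed convex polyhedra is* radial *if $0\notin X$, every ray meets $X$ at most once, and, whenever $X$ contains a half-line with direction $u$, the ray of $u$ misses $X$.*

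For bounded sets the last condition is vacuous.

▶ **Proposition 2.** *If $\mathcal{D}$ is informative, then $X(\mathcal{D})$ is radial, and the map $(\alpha,\theta)\mapsto\theta$ is a homeomorphism from the set of maximizers onto $X(\mathcal{D})$.*

The reason is that the model is an ordinary logistic regression on each optimality region and along each ray. This and all other omitted proofs are in the Appendix.

By a *piecewise linear* (PL) function we mean a continuous function whose domain is a finite union of polyhedral cones, on each of which it is linear. It is *rational* if the cones and linear forms are rational, and *integral* if in addition the forms have integer coefficients. We write $\operatorname{cone}(X)$ for the closure of the union of the rays of the points of $X$.

▶ **Lemma 3.**

*(a) If $X\ne\emptyset$ is radial, there is a PL function $f\geq0$ on $\operatorname{cone}(X)$ with $X=f^{-1}(1)$. If the polyhedra of $X$ are rational, so is $f$.*

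*(b) A rational PL function with domain $Z$ extends to a rational PL function on $\mathbb{R}^{\sigma^2+2}$. There is also a rational PL function $\chi_Z\ge0$ on $\mathbb{R}^{\sigma^2+2}$ with zero set $Z$.*

*(c) For integral PL functions $f,g$ on $\mathbb{R}^{\sigma^2+2}$, there is a function $h$ such that each of $h$, $h+f$ and $h+g$ is a maximum of finitely many integer linear forms.*

The Lemma suggests a route to the converse of Proposition 2. We describe the target set by the values of two PL functions $f$ and $g$, realize $h$, $h+f$ and $h+g$ as alignment scores up to a common linear term, and let the intercept cancel the common part.

### 3.3 Aligning a sequence to its mutated copies

Fix a letter $a_0$. We use the following $\sigma^2+2$ *mutations*, each associated with a linear form $\psi_j$.

| Mutation | Number | $\psi_j(\theta)$ |
|---|---|---|
| replace $b$ by $a\neq b$ | $\sigma(\sigma-1)$ | $M_{ab}-M_{bb}$ |
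| delete $b$ | $\sigma$ | $o-M_{bb}$ |
| replace $a_0$ by $a_0a_0$ | 1 | $o$ |
| replace $a_0$ by $a_0a_0a_0$ | 1 | $o+e$ |

Each coordinate of $\theta$ is an integer combination of these forms. Hence every integer linear form equals $\langle\psi(\theta),v\rangle$ for some integer vector $v$.

For $s\ge2$, define the *marker*

$$m_s=a_0\Big(\prod_{c\ne a_0}c^{\,s}\Big)a_0^{\,s-1},$$

where products denote concatenation in a fixed order. It contains each letter $s$ times. Given positive integers $p$ and $q$, let

$$Y=W_0\,b_1\,W_1\,b_2\cdots b_{\sigma p}\,W_{\sigma p}.$$

Here the *slots* $b_1,\dots,b_{\sigma p}$ list each letter $p$ times, each $W_i$ is a concatenation of $q$ markers, and no marker is used twice. All letters occur in $Y$ equally often, say $w$ times.

Let $v$ be a vector of non-negative integers with sum at most $p$. Define $Y_v$ by applying mutation $j$ to $v_j$ slots of $Y$, for every $j$, using no slot twice. For a non-empty set $\mathcal{V}=\{v^1,\dots,v^\nu\}$ of such vectors, put

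$$P(\mathcal{V})=(Y_{v^1}\cdots Y_{v^\nu},\;Y).$$

Let $\tau=\tau(\theta)$ be the trace of $M$. For $\delta>0$, let

$$\Omega_\delta=\{\theta:\ \tau>0,\ \ M_{aa}\ge\delta\tau,\ \ M_{ab}\le-\delta\tau\ (a\neq b),\ \ o\le-\delta\tau,\ \ e\le-\delta\tau\}.$$

The *effective parameters* $\tilde\theta$ are obtained from $\theta$ by replacing each off-diagonal $M_{ab}$ with $\max(M_{ab},2o)$, and $e$ with $\max(e,o)$. Directly from the definitions,

$$\theta\in\Theta\ \text{ and }\ \tilde\theta\in C\quad\Longrightarrow\quad\tilde\theta=\theta. \tag{2}$$

▶ **Lemma 4.** *Let $\delta>0$, $\Delta\ge0$ and $q>(\Delta+2p)/\delta+4p$. Let $(A,B)$ be either $P(\mathcal{V})$ or, when $\mathcal{V}=\{v\}$, a pair $(a^NY_va^N,\,Yb^N)$ with $a\neq b$. Then, for every $\theta\in\Omega_\delta$,*

$$S_\theta(A,B)\ \ge\ w\tau+\max_{v\in\mathcal{V}}\langle\psi(\tilde\theta),v\rangle,$$

*and equality holds if $S_\theta(A,B)\ge(w-\Delta)\tau$.*

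An alignment with such a high score has few columns that are not matches. It therefore matches a whole marker in every $W_i$, which forces it to follow a single copy $Y_v$.

### 3.4 Excluding all other parameters

Lemma 4 says nothing about $\theta\notin\Omega_\delta$. To exclude such parameters, we add further pairs, called *guards*. For the intended parameters, a guard has exactly the same score as a reference pair $P_0$. It also contains a test segment that outscores $P_0$ when $\theta$ is of an unwanted kind. The following is our main technical result.

▶ **Theorem 5.** *Let $K\subseteq\mathbb{R}^{\sigma^2+2}$ be a closed cone, not necessarily convex, whose non-zero points satisfy $M_{aa}>0$, $2o<M_{ab}<0$ for $a\neq b$, and $o\le e<0$. Let $f,g$ be integral PL functions on $\mathbb{R}^{\sigma^2+2}$ with $g^{-1}(0)\subseteq K$. Put $r=4\sigma^2(\sigma-1)+2^\sigma+1$. Then there are pairs of sequences $P_0,\dots,P_r$ with the following properties.*

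*(a) For every $\theta\in K$,*

$$S_\theta(P_1)-S_\theta(P_0)=f(\theta),\qquad S_\theta(P_2)-S_\theta(P_0)=g(\theta),\qquad S_\theta(P_i)=S_\theta(P_0)\quad(i\ge3).$$

*(b) If an arbitrary $\theta\in\mathbb{R}^{\sigma^2+2}$ satisfies $S_\theta(P_1)>S_\theta(P_0)=S_\theta(P_2)=\dots=S_\theta(P_r)$, then $g(\tilde\theta)=0$ and $S_\theta(P_1)-S_\theta(P_0)=f(\tilde\theta)$.*

## 4 Results

### 4.1 Which sets of parameters can be optimal

▶ **Theorem 6.** *Let $X\subseteq\Theta\setminus\{0\}$ be a non-empty finite union of rational polyhedra with $\operatorname{cone}(X)\subseteq C\cup\{0\}$. The following are equivalent.*

*(i) $X$ is radial.*

*(ii) $X(\mathcal{D})=\lambda X$ for some $\lambda>0$ and some informative $\mathcal{D}$ with $|\mathcal{D}|=2r+3$.*

*(iii) $X(\mathcal{D})=(\ln2)X$ for some informative $\mathcal{D}$.*

**Proof.** By Proposition 2, each of (ii) and (iii) implies (i).

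Assume (i) and put $K=\operatorname{cone}(X)$. Lemma 3 gives rational PL functions $f$ and $g=\chi_K$ on the whole space with $X=\{f=1,\ g=0\}$. Choose a positive integer $\mu$ that makes $\mu f$ and $\mu g$ integral, and apply Theorem 5 to these two functions.

Fix an integer $k\ge2$. Let $\mathcal{D}$ contain $P_1$ with label 1 exactly $k$ times and with label 0 once. Let it contain every other $P_i$ once with each label.

The contribution of $P_i$ to (1) is a strictly concave function of $\alpha+S_\theta(P_i)$. It is maximal at $\ln k$ for $i=1$, and at $0$ otherwise. Some $\alpha$ attains all these maxima at once if and only if

$$S_\theta(P_1)-S_\theta(P_0)=\ln k,\qquad S_\theta(P_i)=S_\theta(P_0)\quad(i\ge2). \tag{3}$$

Put $\lambda=(\ln k)/\mu$. By Theorem 5(a), every point of $\lambda X$ satisfies (3). Therefore $X(\mathcal{D})$ is the set of solutions of (3) in $\Theta$. The dataset is informative, because the best fit with $\theta=0$ exists and does not attain all the maxima.

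Conversely, let $\theta\in\Theta$ satisfy (3). Theorem 5(b) gives $\tilde\theta\in\lambda X\subseteq C$, and (2) gives $\theta=\tilde\theta$. Thus $X(\mathcal{D})=\lambda X$. Taking $k=2$ proves (ii), and taking $k=2^\mu$ proves (iii). ◀

The factor $\ln2$ only means that scores are measured in bits. The condition on $\operatorname{cone}(X)$ holds for every compact $X\subseteq C$. For example, take finitely many rational parameter vectors in $C$, no two of them proportional. Then some dataset has exactly these vectors, in bits, as its maximum likelihood estimates. For DNA, $r=209$ and $2r+3=421$.

### 4.2 Classification up to homeomorphism

A *compact polyhedron* is a finite union of convex polytopes. The next theorem makes no assumption on the location or rationality of the maximizers.

▶ **Theorem 7.** *Fix a scoring scheme with $n$ parameters.*

*(a) A non-empty space is homeomorphic to the set of maximizers of an informative dataset if and only if it is homeomorphic to $\Pi\setminus\Pi'$ for compact polyhedra $\Pi'\subset\Pi\subset\mathbb{R}^{n-1}$, where $\Pi'$ may be empty.*

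*(b) A non-empty compact space is homeomorphic to the set of maximizers of some dataset if and only if it is homeomorphic to a compact polyhedron in $\mathbb{R}^{n-1}$.*

*In both cases, $2r+3$ labeled pairs suffice.*

Necessity follows by projecting $X(\mathcal{D})$ along rays, and sufficiency by placing a copy of $\Pi$ in the standard cone. Table 1 combines the theorem with classical facts about embeddings.

**Table 1** Compact sets of maximizers for local alignment of DNA.

| Scoring scheme | $n$ | Occurs | Does not occur |
|---|---|---|---|
| Simple, linear | 3 | every finite planar graph | the graph $K_5$ |
| Simple, affine | 4 | every finite graph, every closed orientable surface | the Klein bottle |
| Asymmetric, affine | 18 | every finite simplicial complex of dimension $\le8$, the sphere $S^{16}$ | the sphere $S^{17}$ |

In these datasets every pair carries both labels, so the labels overlap in the sense of [5]. Taking $\Pi$ to be a segment and $\Pi'$ one of its endpoints shows that overlap does not make the set of maximizers bounded, a possibility raised in [5].

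### 4.3 Local maxima under an exactly fitting model

Every ray in $C$ contains exactly one point with $\tau=1$, which we call its *direction*. Let $H$ denote the binary entropy in nats. For a dataset with balanced labels, chance level is $l/|\mathcal{D}|=-\ln2$.

▶ **Theorem 8.** *For each rational $\varepsilon\in(0,\frac12)$ there is a continuous, strictly decreasing function $\Phi$ on $[0,1]$, with $\Phi(0)=-H(\varepsilon)$ and $\Phi(1)=-\ln2$, that has the following property.*

*Let $Q\subset C\cap\{\tau=1\}$ be a rational polytope. Let $G\colon Q\to[0,1)$ be the restriction of a rational PL function on $\operatorname{cone}(Q)$, with minimum $0$. Then there is a dataset with balanced labels such that*

$$\max_{\alpha\in\mathbb{R},\ \lambda\ge0}\ \frac{l(\alpha,\lambda u)}{|\mathcal{D}|}=\Phi(G(u))\qquad\text{for all }u\in Q.$$

*Each of these maxima is attained at a unique point, and there $\lambda>0$. The global maximizers of $l$ are exactly the points so obtained with $G(u)=0$. They reproduce the label frequency of every pair and misclassify a fraction $\varepsilon$ of the labels.*

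Choosing a function $G$ with one deep well and many shallow ones gives the following.

▶ **Corollary 9.** *Let $\varepsilon\in(0,\frac12)$ be rational, and let $u_0,\dots,u_k$ be distinct rational directions in $C$. There is a dataset with balanced labels for which the following hold.*

*(a) The global maximizer is unique and has direction $u_0$. It reproduces all label frequencies and has error rate $\varepsilon$.*

*(b) For each $j\geq1$, there is a strict local maximum with direction $u_j$ and $l/|\mathcal{D}|<-\ln2+\varepsilon$.*

*(c) Run Algorithm 1 of [5] without noise, with the optimal intercept at every step, and with sufficiently small positive step lengths whose sum diverges. From a non-empty open set of initial parameters, it converges to a non-optimal point with $l/|\mathcal{D}|<-\ln2+\varepsilon$.*

By (a), the function $l/|\mathcal{D}|$ is also the expected log-likelihood of a correctly specified model. Collecting more labels for the same pairs therefore does not remove these local maxima from the limiting likelihood. In particular, the stationarity guarantee for the subgradient method cannot be strengthened to a guarantee of approximate optimality without assumptions on the sequences or the initialization.

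## 5 Discussion

The likelihood (1) inherits two properties from logistic regression: concavity on each optimality region and concavity along each ray. For local alignment, these two properties, together with the vanishing of all scores at negative parameters, account for every topological restriction on the maximizers of informative datasets. For rational sets in the standard cone, they also account for every geometric restriction, up to scale.

These are worst-case results. Our sequences are long and artificial, and their labels have exactly chosen frequencies. The results are thus consistent with the accurate estimates observed in [5], and show that an explanation of that accuracy must use properties of the sequences.

Several questions remain. The proof of Proposition 2 applies to global and semi-global alignment as well, but our guards rely on the monotonicity of local scores. Theorem 6 does not cover matrices with positive off-diagonal entries, such as BLOSUM62. We also do not know whether the results persist for binary alphabets, or for datasets in which no pair is repeated.

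## A Proofs

**Proof of Proposition 2.** Write $X=X(\mathcal{D})$. Cover $\Theta$ by finitely many closed polyhedral cones $U$, on each of which all scores are linear, say $S_\theta(A_i,B_i)=\langle\theta,x_i\rangle$.

The function (1) is strictly concave in the vector $z=(z_i)$, and $z$ is linear on the convex set $\mathbb{R}\times U$. All global maximizers in $\mathbb{R}\times U$ therefore share one vector $z$. If there are any, then

$$X\cap U=\{\theta\in U:\ \langle\theta,x_i-x_1\rangle=z_i-z_1\text{ for all }i\},$$

which is a polyhedron. On it, the optimal intercept is unique and equals $z_1-\langle\theta,x_1\rangle$. The intercept is thus continuous on each of finitely many closed pieces of $X$, which gives the homeomorphism.

If all scores are equal at $\theta$, then $\theta$ fits no better than the intercept alone, so $\theta\notin X$. In particular, $0\notin X$.

Let $\theta\in X$. Its scores are not all equal, so the map $(\alpha,\lambda)\mapsto z(\alpha,\lambda\theta)$ is linear and injective for $\lambda\ge0$. Hence $l(\alpha,\lambda\theta)$ is strictly concave in $(\alpha,\lambda)$, and the ray of $\theta$ meets $X$ only at $\theta$.

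Finally, suppose that $X$ contains a half-line $\{\theta+su:s\ge0\}$. Some convex piece $X\cap U$ contains its points for all large $s$. Then $u\in U$ and $\langle u,x_i-x_1\rangle=0$ for all $i$. All scores are therefore equal on the ray of $u$, and this ray misses $X$. ◀

**Proof of Lemma 3.** (a) Let $X_j$ be one of the non-empty polyhedra of $X$. Its affine hull does not contain $0$, since otherwise the ray of a relative interior point would meet $X_j$ in a segment. So some linear form $f_j$ equals 1 on $X_j$.

Write $X_j$ as the sum of a polytope and its recession cone. Then $\operatorname{cone}(X_j)$ is the polyhedral cone generated by the two summands. It consists of the points $\lambda x$ with $\lambda>0$ and $x\in X_j$, where $f_j=\lambda$, and of the recession cone, where $f_j=0$.

By radiality, a point has at most one representation $\lambda x$ with $\lambda>0$ and $x\in X$, and a point of a recession cone has none. The forms $f_j$ therefore agree on overlaps and define $f$. All choices can be made rational when $X$ is rational.

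(b) Consider the fan cut out by the coordinate hyperplanes and by rational hyperplanes defining the cones of linearity. Refine it to a rational simplicial fan, and subdivide once barycentrically. Then $Z$ is a union of cones of the fan, and a cone lies in $Z$ whenever all of its generators do.

Rational values on rational generators of the rays determine a rational PL function. For the extension, use the given values on generators in $Z$ and 0 on the others. For $\chi_Z$, use 0 on generators in $Z$ and 1 on the others.

(c) Let $f_1,f_2,\dots$ be the linear pieces of $f$, and put $h_f=\sum_{i<j}\max(f_i,f_j)$. Restrict all functions to a line. Where $f$ passes from $f_i$ to $f_j$, the slope of $\max(f_i,f_j)$ increases by the absolute value of the change in the slope of $f$. Hence $h_f+f$ is convex.

Take $h=h_f+h_g$. All three functions are then convex and integral, and a convex PL function is the maximum of its pieces on full-dimensional cones. ◀

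**Proof of Lemma 4.** Scale $\theta$ so that $\tau=1$. For a word $U$, let $|U|_c$ be the number of occurrences of $c$, and let $\operatorname{self}(U)=\sum_c|U|_cM_{cc}$. Thus $\operatorname{self}(Y)=w$.

Charge $o$ to the first column of each gap and $e$ to its other columns. Then every column that is not a match contributes at most $-\delta$, and every gap contributes at most $o$. In an alignment of substrings of $U$ and $V$, the match columns contribute at most

$$\sum_c\min(|U|_c,|V|_c)\,M_{cc}. \tag{4}$$

*Step 1: one mutation.* Suppose that mutation $j$ replaces the letter $b$ by the word $u$. We claim that, for any words $x$ and $y$, the best alignment of the whole of $xuy$ with the whole of $xby$ scores $\operatorname{self}(xby)+\psi_j(\tilde\theta)$.

- For a substitution by $a$, the alignment without gaps scores $\operatorname{self}(xy)+M_{ab}$. Any other alignment has gaps of both types, so by (4) it scores at most $\operatorname{self}(xy)+2o$.
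- For a deletion there is at least one gap, so the score is at most $\operatorname{self}(xy)+o$.
- For $u=bb$ there is at least one gap, so the score is at most $\operatorname{self}(xby)+o$.
- For $u=bbb$ there are at least two gap columns, in one gap or in several. The score is at most $\operatorname{self}(xby)+\max(o+e,2o)$.

Each bound is attained by an alignment that matches $x$ and $y$ letter by letter. In the last case, $b$ is matched to the first or to the middle letter of $u$. This proves the claim.

Using these alignments at all mutated slots of $Y_v$ proves the inequality in the Lemma. Gaps at different slots are separated by markers and do not merge.

*Step 2: intact markers.* Take an optimal local alignment, and suppose that its score is at least $w-\Delta$. Let $\rho$ be the number of its columns that are not matches. Let $\rho'$ be the number of markers of $Y$ disjoint from the aligned substring of $B$. If $(A,B)=P(\mathcal{V})$, let $a$ be any letter.

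In both cases of the Lemma, $a$ is matched at most $w-\rho'$ times, and every other letter at most $w+2p$ times. Therefore $w-\Delta\le w+2p-\delta(\rho+\rho')$, that is,

$$\rho+\rho'\le R:=(\Delta+2p)/\delta.$$

Call a marker of $Y$ *intact* if its letters occupy consecutive match columns. A marker that is not intact is disjoint from the aligned substring, or is only partly covered by it, or has a non-match column within its span. There are at most $\rho'+2+\rho<q$ such markers. Hence every $W_i$ contains an intact marker.

*Step 3: a single copy.* Fix a letter $a_1\ne a_0$. Markers begin and end with $a_0$, a slot contains $a_1$ at most once even after mutation, and the flanks $a^N$ reach the ends of $A$. So a maximal run of $s\ge2$ letters $a_1$ in $A$, with a letter on each side, lies in a copy of $m_s$. It follows that an intact marker is aligned to its own counterpart in one of the copies $Y_v$.

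Define the *offset* of a match column as its position in $A$ minus its position in $B$. Any two offsets in our alignment differ by at most $\rho\le R$. If a copy is preceded by $k$ letters of $A$, then intact markers aligned to it have offsets in $[k-p,\,k+2p]$. Each copy has length at least $|Y|-p$, so offsets belonging to different copies differ by at least $|Y|-4p\ge q-4p>R$. Thus all intact markers are aligned to the same copy $Y_v$.

*Step 4: summation.* Choose an intact marker in each $W_i$, and cut the alignment after its first column. No gap is cut, so the score is the sum of the scores of the pieces.

Each inner piece contains one slot. It is bounded by Step 1 if the slot is mutated, and by (4) otherwise.

The first piece uses only the prefix $x$ of $Y$ before the first cut, so it scores at most $\operatorname{self}(x)$. Let $y$ be the suffix of $Y$ after the last cut. The last piece either uses only $y$ on the side of $B$, or aligns substrings of $ya^N$ and $yb^N$. In both cases, (4) bounds it by $\operatorname{self}(y)$.

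The total is at most $w+\langle\psi(\tilde\theta),v\rangle$. ◀

**Proof of Theorem 5.**

*Step 1: the three main pairs.* Apply Lemma 3(c), write each linear form as $\langle\psi(\theta),v\rangle$, and add one large integer vector to all the vectors $v$. This gives finite sets $\mathcal{V}_0,\mathcal{V}_1,\mathcal{V}_2$ of non-negative integer vectors such that the functions $h_i(\theta)=\max_{v\in\mathcal{V}_i}\langle\psi(\theta),v\rangle$ satisfy

$$h_1-h_0=f,\qquad h_2-h_0=g \tag{5}$$

on the whole space. Let $p\geq1$ bound the coordinate sums of these vectors.

The intersection of $K$ with the unit sphere is compact. Hence $K\cap\{\tau=1\}$ is bounded, and there are positive integers $\kappa$ and $E$ such that $K\setminus\{0\}\subseteq\Omega_{1/\kappa}$ and $h_i\ge-E\tau$ on $K$. Put

$$\delta=\frac1{8\sigma\kappa},\qquad\Delta=\kappa(E+2p),\qquad T=8\sigma(\Delta+1).$$

Choose $q$ so large that Lemma 4 applies, that $w>\Delta$, and that $w_1=\lceil(1+1/\kappa)w\rceil$ satisfies

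$$T+(w_1+2p)(1-1/\kappa)\le w-E. \tag{6}$$

This is possible because the left side is $(1-\kappa^{-2})w+O(1)$. Set $P_i=P(\mathcal{V}_i)$ for $i=0,1,2$. Let $L\ge\kappa T$ be an integer that bounds the total length of each of these three pairs.

*Step 2: the guards.* A *test* consists of two words $U,V$ and two letters $a\ne b$. We use three families of tests.

- *Penalty tests.* For all $a\neq b$, $c\in\Sigma$, $s\in\{0,T\}$ and $k\in\{\kappa T,L\}$, take $U=(c^sa^k)^{2L}$ and $V=(c^sb^k)^{2L}$.
- *Letter tests.* For each non-empty $\Gamma\subsetneq\Sigma$, take $U=V=\prod_{c\in\Gamma}c^{w_1}$. Choose $a\ne b$ so that some letter lies outside $\Gamma\cup\{a,b\}$, which is possible since $\sigma\ge3$.
- *The floor test.* Take $U=V=\prod_{c\in\Sigma}c^{w-\Delta}$, with any $a\neq b$.

Counted with repetitions, there are $4\sigma^2(\sigma-1)+2^\sigma-1=r-2$ tests. With $\mathcal{V}_0=\{v^1,\dots,v^\nu\}$, the guard of a test is the pair

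$$\big(Y_{v^1}\,a^N\,Y_{v^2}\,a^N\cdots Y_{v^\nu}\,a^N\,U,\ \ \ Y\,b^N\,V\big).$$

We call the displayed blocks $a^N$ and $b^N$ *separators*. We take $N>(\kappa+1)J$, where $J$ is the number of letters of the pair outside the separators. The guards are the pairs $P_3,\dots,P_r$.

*Step 3: proof of (a).* By homogeneity, we may take $\theta\in K$ with $\tau=1$. Then $\tilde\theta=\theta$ and $\theta\in\Omega_{1/\kappa}\subseteq\Omega_\delta$. Since $E\le\Delta$, Lemma 4 gives

$$S_\theta(P_i)=w+h_i(\theta)\ge w-E\qquad(i=0,1,2).$$

With (5), this proves the first two identities.

A guard contains each pair $(Y_v,Y)$, $v\in\mathcal{V}_0$, as a pair of substrings. Its score is therefore at least $S_\theta(P_0)$.

For the reverse inequality, note that every match column of a guard contains a letter outside the separators, because $a\ne b$. An alignment that covers a whole separator thus scores at most $J-(N-J)/\kappa<0$. So an optimal alignment is a local alignment of one of the pairs

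$$(a^NY_va^N,\ Yb^N),\qquad(a^NU,\ Yb^N),\qquad(a^NY_va^N,\ b^NV),\qquad(a^NU,\ b^NV).$$

By Lemma 4, the score of the first pair is either below $w-\Delta$ or equal to $w+\langle\psi(\theta),v\rangle$. It is therefore at most $S_\theta(P_0)$. It remains to bound the scores of the other three pairs by $w-E$.

For a letter test, a letter outside $\Gamma\cup\{a,b\}$ is never matched, and every letter is matched at most $w_1+2p$ times. The score is at most $(w_1+2p)(1-1/\kappa)$, and (6) applies.

For the floor test, every letter is matched at most $w+2p$ times, and a letter outside $\{a,b\}$ at most $w-\Delta$ times. The score is at most $w+2p-\Delta/\kappa=w-E$.

For a penalty test, we claim that every word $W$ satisfies

$$S_\theta(a^NU,W)\le T+|W|_a\,(1-1/\kappa). \tag{7}$$

Note that $M_{aa}\le1-2/\kappa$, since $\sigma\geq3$. If the aligned substring of $a^NU$ contains only the letter $a$, the claim is immediate. Otherwise $c\ne a$, $s=T$, and the substring meets $i\ge1$ runs of $c$. It then contains at least $(i-1)\kappa T$ letters $a$, of which at most $|W|_a$ are matched. The score is at most

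$$iT+|W|_aM_{aa}-\frac{(i-1)\kappa T-|W|_a}{\kappa}=T+|W|_a\Big(M_{aa}+\frac1\kappa\Big),$$

which proves (7). In the same way, $S_\theta(W,b^NV)\le T+|W|_b(1-1/\kappa)$.

The second and third pairs therefore score at most $T+(w+2p)(1-1/\kappa)$. The fourth scores at most $T$, because either $b^NV$ contains no $a$ (if $c\ne a$), or $a^NU$ contains no $b$ (if $c=a$). By (6), this completes the proof of (a).

*Step 4: signs of the parameters in (b).* Let $\theta$ satisfy the hypothesis of (b). Since $U$ and $V$ are substrings of the sequences of their guard,

$$S_\theta(U,V)\le S_\theta(P_0)\qquad\text{for every test.} \tag{8}$$

Let $m$ be the maximum of $\gamma(1)=o$, $\gamma(L)$, and all entries of $M$. Since $\gamma$ is affine, every gap of length at most $L$ scores at most $m$. We have $S_\theta(P_1)>0$, so $m>0$ and $S_\theta(P_0)\le Lm$.

In a penalty test, match the blocks $c^s$, and align each $a^k$ with $b^k$ in one of three ways: by $k$ mismatches, by $2k$ gaps of length one, or by two gaps of length $k$. Letting the types of the gaps alternate prevents them from merging. Dividing (8) by $2L$ gives

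$$sM_{cc}+\max\{kM_{ab},\ 2ko,\ 2\gamma(k)\}\le m/2. \tag{9}$$

With $s=0$ and $k=L$, this shows that $o$, $\gamma(L)$ and all off-diagonal entries are smaller than $m$. So $m=M_{cc}$ for some letter $c$. For this $c$ and $s=T$, the maximum in (9) is at most $m/2-Tm\le-Tm/2$. Taking $k=\kappa T$ and $k=L$, we obtain

$$M_{ab}\le-\frac m{2\kappa}\ \ (a\ne b),\qquad o\le-\frac m{4\kappa},\qquad\gamma(\kappa T)\le-\frac{Tm}4,\qquad\gamma(L)\le-\frac{Tm}4. \tag{10}$$

In particular, all mismatches and all gaps of length at most $L$ have negative scores.

Write $M_{dd}^+=\max(M_{dd},0)$ and $\tau^+=\sum_dM_{dd}^+>0$. The second sequence of $P_0$ is $Y$, so $S_\theta(P_0)\le w\tau^+$. Fix a letter $d$, and let $\Gamma$ be the set of the other letters that have positive diagonal entries. The letter test for $\Gamma$ gives

$$w_1(\tau^+-M_{dd}^+)\le w\tau^+,$$

and this inequality is trivial if $\Gamma$ is empty. Hence $M_{dd}^+\ge\tau^+/(\kappa+1)$.

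Thus all diagonal entries are positive, $\tau=\tau^+$, and $M_{dd}\ge\delta\tau$. Since $m\ge\tau/\sigma$, (10) gives $M_{ab}\le-\delta\tau$ and $o\le-\delta\tau$. Finally, the floor test and the hypothesis of (b) give

$$S_\theta(P_i)\ge(w-\Delta)\tau\qquad(i=0,1,2). \tag{11}$$

*Step 5: the gap extension weight.* Suppose that $e>-\delta\tau$. For $1\le k\le\kappa T$, (10) yields

$$\gamma(k)=\gamma(\kappa T)-(\kappa T-k)e\le-\frac{T\tau}{4\sigma}+\kappa T\delta\tau=-(\Delta+1)\tau.$$

The same bound holds for $\kappa T\le k\le L$, by (10) and the affinity of $\gamma$. An alignment of $P_0$, $P_1$ or $P_2$ that contains a gap therefore scores at most $(w-\Delta-1)\tau$. By (11), the optimal alignments of these pairs have no gaps.

For $\Lambda\ge\Delta+1$, let $\theta_\Lambda=(M,-\Lambda\tau,-\Lambda\tau)\in\Omega_\delta$. The same bound on alignments with gaps holds under $\theta_\Lambda$. So the three main pairs have the same scores under $\theta_\Lambda$ as under $\theta$. By (11), Lemma 4 and (5),

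$$g(\tilde\theta_\Lambda)=S_\theta(P_2)-S_\theta(P_0)=0,$$

and hence $\tilde\theta_\Lambda\in K$. These points all have trace $\tau$ and are unbounded as $\Lambda\to\infty$. This contradicts the boundedness of $K\cap\{\tau=1\}$.

Therefore $e\le-\delta\tau$, and $\theta\in\Omega_\delta$. By (11) and Lemma 4, $S_\theta(P_i)=w\tau+h_i(\tilde\theta)$ for $i=0,1,2$. Part (b) now follows from (5). ◀

**Proof of Theorem 7.** (a) *Necessity.* Let $X=X(\mathcal{D})\neq\emptyset$ for an informative dataset. By Proposition 2 and Lemma 3(a), $X=f^{-1}(1)$ for a PL function $f\ge0$ on $Z=\operatorname{cone}(X)$.

Let $O$ be the open cone of those $\theta\in\Theta$ whose coordinates are all negative. All local scores vanish on $O$, so $O$ is disjoint from $X$, and hence from $Z$.

Take $n$ linearly independent vectors of $O$, together with the negative of their sum. They are the vertices of a simplex $\Xi$ that has $0$ in its interior and one facet inside $O$. Put

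$$\Pi=Z\cap\partial\Xi,\qquad\Pi'=\Pi\cap f^{-1}(0).$$

These are compact polyhedra, and $\theta\mapsto\theta/f(\theta)$ is a homeomorphism from $\Pi\setminus\Pi'$ onto $X$. Moreover, $\Pi$ lies in the union of the remaining facets of $\Xi$. This union is piecewise affinely homeomorphic to a simplex in $\mathbb{R}^{n-1}$.

*Sufficiency.* Triangulate $\Pi$ so that $\Pi'$ is a subcomplex. After one barycentric subdivision, a simplex lies in $\Pi'$ whenever all of its vertices do.

The set $C\cap\{\tau=1\}$ is open in a rational affine space of dimension $n-1$. Embed $\Pi$ in it affinely, and move the vertices slightly to rational points. This preserves the complex, because affine independence and the disjointness of vertex-disjoint simplices are open conditions.

Define $f$ on $\operatorname{cone}(\Pi)$ to be 0 at the vertices of $\Pi'$, 1 at the other vertices, and linear on the cone over each simplex. Then $X=f^{-1}(1)$ is a finite union of rational polyhedra, homeomorphic to $\Pi\setminus\Pi'$. It is radial, because $f$ is homogeneous and vanishes on the direction of every half-line in $X$. Since $\operatorname{cone}(X)\subseteq\operatorname{cone}(\Pi)\subseteq C\cup\{0\}$, Theorem 6(ii) provides the dataset.

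(b) Sufficiency is the case $\Pi'=\emptyset$ of (a).

For necessity, first suppose that a dataset has a maximizer but is not informative. Both labels must occur, since otherwise $\sup l=0$ is not attained. So $l(\alpha,0)$ has a maximizer $\alpha_0$. Every $(\alpha_0,\theta)$ with $\theta\in O$ is then a global maximizer, and the set of maximizers is not compact.

A non-empty compact set of maximizers therefore comes from an informative dataset, and (a) applies. If $\Pi\setminus\Pi'$ is compact, it is open and closed in $\Pi$. It is then a union of components of $\Pi$, and hence a compact polyhedron. ◀

**Proof of Theorem 8.** Let $\varphi_\pi(z)=\pi z-\ln(1+\exp z)$, and define

$$F(x,y)=\max_\beta\Big(\tfrac12\varphi_{1-\varepsilon}(\beta+x)+\tfrac14\varphi_\varepsilon(\beta+y)+\tfrac14\varphi_\varepsilon(\beta)\Big).$$

The expression in parentheses has a negative definite Hessian in $(\beta,x,y)$ and tends to $-\infty$ at infinity. So $F$ is smooth and strictly concave, and it tends to $-\infty$ at infinity. Its maximum is $-H(\varepsilon)$, attained at $(x^*,0)$ with $x^*=2\ln\frac{1-\varepsilon}{\varepsilon}$. At the origin the optimal $\beta$ is $0$, which gives

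$$F(0,0)=-\ln2,\qquad\nabla F(0,0)=\big(\tfrac12-\varepsilon\big)\big(\tfrac12,-\tfrac14\big).$$

Put $\Phi(\xi)=\max_{s\ge0}F(s,2\xi s)$. This function is continuous, and $\Phi(0)=-H(\varepsilon)$. The derivative of $F(s,2\xi s)$ at $s=0$ is $(\frac12-\varepsilon)(1-\xi)/2$. Hence $\Phi(1)=-\ln2$. For $\xi<1$, we get $\Phi(\xi)>-\ln2$, and the maximum is attained at a unique $s>0$.

Let $0\le\xi<\xi'<1$. The segment from the optimal point for $\xi'$ to $(x^*,0)$ meets the ray of $(1,2\xi)$ at a point other than its start. By concavity, $F$ is strictly larger there. So $\Phi$ is strictly decreasing.

Let $K=\operatorname{cone}(Q)$. Extend $G$ to the whole space by Lemma 3(b), and put $\hat G=|G|+\chi_K$. Apply Theorem 5 to $f=\mu\tau$ and $g=2\mu\hat G$, where the positive integer $\mu$ makes $g$ integral. Choose the multiplicities in $\mathcal{D}$ as follows:

- $P_1$ makes up half of the dataset, and a fraction $1-\varepsilon$ of its labels are positive.
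- $P_2$ makes up a quarter, and the remaining pairs share the last quarter equally. Each of these pairs has a fraction $\varepsilon$ of positive labels.

The labels are balanced. For $u\in Q$ and $\lambda\ge0$, substitute $\beta=\alpha+S_{\lambda u}(P_0)$. Theorem 5(a) gives

$$\max_\alpha\ l(\alpha,\lambda u)/|\mathcal{D}|=F\big(\mu\lambda,\ 2G(u)\mu\lambda\big). \tag{12}$$

This proves the formula in the Theorem and the uniqueness claim.

Considering each pair separately shows that $l/|\mathcal{D}|\le-H(\varepsilon)$ everywhere, with equality exactly when all label frequencies are reproduced. Equality is attained in the directions with $G(u)=0$. Every global maximizer therefore reproduces the frequencies, has error rate $\varepsilon$, and satisfies the hypothesis of Theorem 5(b). It follows that $g(\tilde\theta)=0$ and $f(\tilde\theta)>0$, so $\tilde\theta\in K\setminus\{0\}\subseteq C$. By (2), $\theta=\tilde\theta$, and its direction is a zero of $G$. ◀

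**Proof of Corollary 9.** Choose a rational polytope $Q\subset C\cap\{\tau=1\}$ of dimension $n-1$ that contains all $u_j$ in its relative interior. Choose rationals $0<\xi_0<\xi_1<1$ with $\Phi(\xi_0)<-\ln2+\varepsilon$. Take an integer $R$ so large that the closed $\ell_1$-balls of radius $1/R$ around the $u_j$ are disjoint and do not cover $Q$. Apply Theorem 8 to

$$G(u)=\min\Big\{\xi_1,\ \ R\|u-u_0\|_1,\ \ \min_{j\ge1}\big(\xi_0+R\|u-u_j\|_1\big)\Big\}.$$

(a) The only zero of $G$ is $u_0$.

(b) For $j\ge1$, the point $u_j$ is a strict local minimum of $G$, with value $\xi_0$. Consider the optimal point in direction $u_j$. Other points in the same direction have smaller likelihood, by uniqueness. Points in a nearby direction $u\ne u_j$ satisfy $l/|\mathcal{D}|\le\Phi(G(u))<\Phi(\xi_0)$. So it is a strict local maximum.

(c) The function $G$ equals $\xi_1$ on a non-empty open set of directions. Choose a direction $u$ in this set near which all scores are linear on $\Theta$, and let $\theta^\circ$ be the optimal parameter vector in direction $u$.

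By (12), near $\theta^\circ$ we have $\max_\alpha l(\alpha,\theta)=\phi(\tau(\theta))$, where $\phi(s)=|\mathcal{D}|F(\mu s,2\xi_1\mu s)$. The function $\phi$ is smooth and strictly concave, with its maximum at $\tau(\theta^\circ)$.

In this neighborhood the optimal configurations are unique. Since the intercept is optimal, a step of the algorithm with length $\eta$ is

$$\theta\mapsto\theta+\eta\,\phi'(\tau(\theta))\,\nabla\tau.$$

Suppose that all step lengths satisfy $\eta\,\|\nabla\tau\|^2\sup|\phi''|\le1$, with the supremum taken near $\tau(\theta^\circ)$. Then the trace moves monotonically towards $\tau(\theta^\circ)$ without crossing it. The iterates move parallel to the constant vector $\nabla\tau$, so they stay in the neighborhood if they start close enough to $\theta^\circ$.

As the step lengths have a divergent sum, the trace converges to $\tau(\theta^\circ)$. The iterates therefore converge to a point with $l/|\mathcal{D}|=\Phi(\xi_1)$, which is below both $\Phi(0)$ and $-\ln2+\varepsilon$. ◀
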